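# Weighted Model Counting in C² with Cardinality Constraints: A Closed Form by Finite Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted first-order model counting (WFOMC) asks for the total weight of the models of a sentence on $n$ elements. For two-variable logic with counting quantifiers (C²) and cardinality constraints, Kuželka proved that symmetric WFOMC takes time polynomial in $n$, and Malhotra and Serafini gave a closed form. We give a short, self-contained proof of a closed form and of the polynomial bound, for sentences over unary and binary predicates with equality. One finite-difference identity handles all quantifiers, and one multinomial count does the rest. The weight of a model may be any function of how often each 1-type and each unordered 2-type occurs in it. For a fixed sentence, evaluation takes polynomial time provided that the constraint can be tested, and the (rational) weights computed, in polynomial time.

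## Introduction

Inference in many statistical relational models reduces to computing

$$\mathrm{WFOMC}(\Phi,w,n)=\sum_{\omega\models\Phi}w(\omega),$$

where $\omega$ ranges over the interpretations on a domain of size $n$. The case $w=1$ is written $\mathrm{FOMC}(\Phi,n)$. A class of sentences is *domain-liftable* if, for each fixed member, this sum can be computed in time polynomial in $n$.

The logic C² has two variables and the quantifiers $\exists^{=m}$, $\exists^{\le m}$ and $\exists^{\ge m}$. The main result of Malhotra and Serafini (2022) is a closed form for C² with cardinality constraints: an explicit sum of polynomially many multinomial terms, from which domain-liftability can be read off. We reprove this result, with a different closed form, in the same setting of unary and binary predicates with equality.

The idea is as follows. A quantifier tests the number $d$ of witnesses of an element, and so couples all the pairs that contain this element. An exponential $t^d$ causes no such coupling, since it just charges a factor $t$ to each witness. We therefore express the test "$d=m$" as the constant term of a combination of $m+1$ exponentials, and treat the base $t$ as a colour of the element.

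This simplifies the existing proofs in three ways.

1. *No quantifier is encoded.* We only give names to quantified subformulas. There are no witness relations, Skolem predicates or auxiliary cardinality constraints, and no over-counting to correct.
2. *There is a single case.* Ordinary quantifiers are the case $m=0$, and negation is subtraction from $1$.
3. *There is no algorithm to verify.* The proof needs no recursion on the domain, no state invariant and no interpolation.

After discussing related work, we count coloured interpretations and add cardinality constraints. We then prove the main theorem for FOMC and add weights at the end. The appendix, which the main proof does not use, verifies the particular expression of Malhotra and Serafini after correcting one exponent in it.

## Related Work

Van den Broeck (2011) showed that universal two-variable sentences are domain-liftable. Van den Broeck, Meert and Darwiche (2014) added existential quantifiers by means of negative weights. Beame et al. (2015) gave the multinomial formula for the universal case, which Malhotra and Serafini (2022) refined to record the types of pairs. Our Lemma 1 is this standard count with colours added, and our Lemma 2 is the usual renaming of subformulas, going back to Scott (1962).

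For C² there are two lines of proof. The first works by reduction. Kuželka (2021) encodes $\exists^{=m}$ by $m$ disjoint witness relations and a cardinality constraint, and removes these by Skolemization and interpolation. Further reductions deal with negated and conditional occurrences. Malhotra and Serafini (2022) use six families of axioms, two rounds of inclusion–exclusion and a division by factorials. Tóth and Kuželka (2024) make Kuželka's encoding cheaper by exploiting the symmetry among its Skolem predicates.

The second line is dynamic programming. Sun et al. (2026) add one element at a time while tracking witness counts. They obtain an exponent linear in the counting parameters and also cover modulo counting. Zou et al. (2026) decide one pair at a time and show that a summary of the unmet requirements determines the remaining count. These are the most direct earlier proofs of liftability that we know, but they yield recurrences rather than closed forms. We do not claim a faster algorithm.

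Kuželka's reduction is the closest antecedent of our argument. The alternating sum in Lemma 3 is the classical count of surjections from $d$ witnesses onto $m$ labels. It is what remains when his witness relations and Skolem predicates are summed out, and our variable $z$ plays the role of his cardinality constraint. Extracting prescribed degrees by summing over finitely many values at each vertex is also familiar in graph enumeration, where the values are roots of unity (McKay 1983). Recovering an exact quantity from an identity that holds up to higher powers of $z$ is the device behind border rank (Bini 1980). Our contribution is to apply the identity directly to the truth value of each quantified subformula, which makes the reductions unnecessary.

## FOMC for Universal Formulas

Throughout, the language has finitely many unary and binary predicates, equality, and no constant or function symbols. The domain is $C=\{1,\dots,n\}$ with $n\ge1$. We write $[S]$ for $1$ if $S$ holds and $0$ otherwise, and we put $0^0=1$.

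A *1-type* $i$ assigns truth values to all atoms $P(x)$ and $R(x,x)$. A *2-table* $v$ assigns truth values to all atoms $R(x,y)$ and $R(y,x)$. A *2-type* $ijv$ consists of 1-types $i$ for $x$ and $j$ for $y$, together with a 2-table. Reading $x=y$ as false, a 2-type decides every quantifier-free formula in $x,y$.

Let $T$ be a finite set of colours. A *coloured interpretation* is a pair $(\omega,t)$, where $\omega$ is an interpretation and $t:C\to T$. An element $c$ then has a *coloured type* $a(c)=(i(c),t(c))$, where $i(c)$ is its 1-type. Fix a linear order on the coloured types. Orient each pair of distinct elements as $(c,c')$ with $a(c)\le a(c')$, breaking ties by $c<c'$, and let $v(c,c')$ be its 2-table.

The *statistic* $(\mathbf k,\mathbf h)$ of $(\omega,t)$ records the number $k_a$ of elements of coloured type $a$, and the number $h^{ab}_v$ of oriented pairs with coloured types $a\le b$ and 2-table $v$. Thus

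$$\sum_a k_a=n,\qquad \sum_v h^{ab}_v=\mathbf k(a,b):=\begin{cases}\binom{k_a}{2}&\text{if }a=b,\\ k_ak_b&\text{if }a<b.\end{cases}$$

From now on $(\mathbf k,\mathbf h)$ ranges over the non-negative integer solutions of these equations.

Given elements $u_a$ and $r_{abv}$ of a commutative ring, define

$$\mathrm{val}(\omega,t)=\prod_{c\in C}u_{a(c)}\prod_{\text{oriented }(c,c')}r_{a(c)\,a(c')\,v(c,c')}.$$

**Lemma 1.** *The sum of $\mathrm{val}(\omega,t)$ over the coloured interpretations with statistic $(\mathbf k,\mathbf h)$ is*

$$F(\mathbf k,\mathbf h)=\binom{n}{\mathbf k}\prod_a u_a^{k_a}\prod_{a\le b}\left(\binom{\mathbf k(a,b)}{\mathbf h^{ab}}\prod_v r_{abv}^{\,h^{ab}_v}\right).\tag{1}$$

*Proof.* There are $\binom n{\mathbf k}$ ways to assign the coloured types, and this assignment fixes all orientations. Independently for each $a\le b$, there are then $\binom{\mathbf k(a,b)}{\mathbf h^{ab}}$ ways to assign the 2-tables. Every outcome has value $\prod_a u_a^{k_a}\prod_{a\le b}\prod_v r_{abv}^{h^{ab}_v}$. ∎

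**Example 1.** Let $\Phi_0$ be quantifier-free. Use one colour, and put $u_i=[i\models\Phi_0(x,x)]$ and $r_{ijv}=[ijv\models\Phi_0(x,y)\wedge\Phi_0(y,x)]$. The value of $\omega$ is then $[\omega\models\forall x\forall y\,\Phi_0]$, so $\sum_{\mathbf k,\mathbf h}F(\mathbf k,\mathbf h)$ counts the models of $\forall x\forall y\,\Phi_0$.

## FOMC for Cardinality Constraints

A *cardinality constraint* $\rho$ is any condition on $n$ and on the numbers $|P|$ of true ground atoms of the predicates $P$. The statistic determines these numbers. For unary $P$ and binary $R$,

$$|P|=\sum_a k_a[a\models P(x)],$$

$$|R|=\sum_a k_a[a\models R(x,x)]+\sum_{a\le b}\sum_v h^{ab}_v\big([v\models R(x,y)]+[v\models R(y,x)]\big).$$

We write $(\mathbf k,\mathbf h)\models\rho$ when these values satisfy $\rho$. Imposing $\rho$ on $\omega$ thus amounts to keeping only these statistics.

## FOMC for Existential and Counting Quantifiers

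We first name the quantified subformulas.

**Lemma 2.** *For every C² sentence $\Gamma$ one can construct a sentence*

$$\Phi=\forall x\forall y\,\Phi_0(x,y)\ \wedge\ \bigwedge_{s=1}^q\forall x\,\big(A_s(x)\leftrightarrow\exists^{=m_s}y\,\Psi_s(x,y)\big),\tag{2}$$

*with $\Phi_0,\Psi_s$ quantifier-free, $m_s\ge0$ and $A_s$ new unary predicates, such that forgetting the $A_s$ is a bijection from the models of $\Phi$ on $C$ to those of $\Gamma$.*

*Proof.* Rewrite $\forall$ as $\neg\exists\neg$, $\exists$ as $\exists^{\ge1}$, and $\exists^{\le m},\exists^{\ge m}$ as Boolean combinations of $\exists^{=0},\dots,\exists^{=m}$. An innermost quantified subformula now reads $\exists^{=m}y\,\Psi(x,y)$ or $\exists^{=m}x\,\Psi(y,x)$, where either variable may be absent from $\Psi$. Replace it by $A(x)$ or $A(y)$ respectively, with $A$ new, and record the axiom $\forall x\,(A(x)\leftrightarrow\exists^{=m}y\,\Psi(x,y))$. Repeat until a quantifier-free formula $\Phi_0$ remains.

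The axioms define the new predicates one after another, so each interpretation has exactly one expansion satisfying them. In this expansion $\Phi_0$ has the truth value of $\Gamma$ under every assignment to $x,y$. ∎

The bijection does not change the original predicates, so it respects cardinality constraints. It remains to count the models of (2).

We work in $\mathbb Q[z,z^{-1}]$ and write $\mathrm{CT}$ for the coefficient of $z^0$. For $m\ge0$, let $T_m=\{0,z,2z,\dots,mz\}\cup\{1\}$, and define two functions on $T_m$:

$$g_m(\ell z)=\frac{(-1)^{m-\ell}}{\ell!\,(m-\ell)!\,z^m},\qquad g_m(1)=0,\qquad\qquad \bar g_m(t)=[t=1]-g_m(t).$$

For a 1-type $i$, let $\gamma_{s,i}$ be $g_{m_s}$ if $i\models A_s(x)$, and $\bar g_{m_s}$ otherwise. Take the colours to be $T=T_{m_1}\times\dots\times T_{m_q}$. For coloured types $a=(i,t)$ and $b=(j,t')$, put

$$\begin{aligned}
u_a&=[i\models\Phi_0(x,x)]\ \prod_{s}\gamma_{s,i}(t_s)\;t_s^{[i\models\Psi_s(x,x)]},\\
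r_{abv}&=[ijv\models\Phi_0(x,y)\wedge\Phi_0(y,x)]\ \prod_{s}t_s^{[ijv\models\Psi_s(x,y)]}\,(t'_s)^{[ijv\models\Psi_s(y,x)]}.
\end{aligned}\tag{3}$$

These are monomials in $z$ that do not depend on $n$. Hence each $F(\mathbf k,\mathbf h)$ is a monomial too, and $\mathrm{CT}$ below merely selects the summands of degree zero.

**Theorem 1.** *Let $\Phi$ be as in (2), let $\rho$ be a cardinality constraint, and let $F$ be given by (1) and (3). Then*

$$\mathrm{FOMC}(\Phi\wedge\rho,n)=\mathrm{CT}\sum_{(\mathbf k,\mathbf h)\models\rho}F(\mathbf k,\mathbf h).\tag{4}$$

*If $\Phi$ is fixed and $\rho$ can be tested in time polynomial in $n$, then (4) can be evaluated in time polynomial in $n$.*

The proof rests on the following identity.

**Lemma 3.** *For all integers $m,d\ge0$, the sums $\sum_{t\in T_m}g_m(t)\,t^d$ and $\sum_{t\in T_m}\bar g_m(t)\,t^d$ are polynomials in $z$, with constant terms $[d=m]$ and $[d\ne m]$ respectively.*

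*Proof.* The first sum equals

$$\frac{z^{d-m}}{m!}\sum_{\ell=0}^m(-1)^{m-\ell}\binom m\ell\,\ell^d .$$

The sum over $\ell$ is the $m$-th forward difference of $X^d$ at $X=0$. Taking a difference kills constants and turns a leading term $X^e$ with $e\ge1$ into $eX^{e-1}$. So the displayed expression is $0$ for $d<m$ and $1$ for $d=m$. For $d>m$ it is a rational multiple of a positive power of $z$. The second sum is $1$ minus the first. ∎

*Proof of Theorem 1.* Fix an interpretation $\omega$, and let $d_s(c)$ be the number of $c'\in C$ with $\omega\models\Psi_s(c,c')$.

Multiply out $\mathrm{val}(\omega,t)$ using (3). The brackets involving $\Phi_0$ test all its ground instances. Each true instance $\Psi_s(c,c')$ contributes one factor $t_s(c)$. This factor comes from $u$ if $c'=c$, and otherwise from $r$, whichever way the pair is oriented. Hence

$$\mathrm{val}(\omega,t)=[\omega\models\forall x\forall y\,\Phi_0]\ \prod_{c,s}\gamma_{s,i(c)}(t_s(c))\;t_s(c)^{d_s(c)}.$$

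The coordinates $t_s(c)$ of a colouring vary independently, so

$$\sum_{t:C\to T}\mathrm{val}(\omega,t)=[\omega\models\forall x\forall y\,\Phi_0]\ \prod_{c,s}\ \sum_{\tau\in T_{m_s}}\gamma_{s,i(c)}(\tau)\,\tau^{d_s(c)}.$$

By Lemma 3, the factor indexed by $(c,s)$ is a polynomial in $z$ with constant term $[\omega\models A_s(c)\leftrightarrow\exists^{=m_s}y\,\Psi_s(c,y)]$. Constant terms of polynomials multiply, and therefore

$$\mathrm{CT}\sum_{t:C\to T}\mathrm{val}(\omega,t)=[\omega\models\Phi].\tag{5}$$

Sum (5) over all $\omega\models\rho$ and group the pairs $(\omega,t)$ by their statistic. Lemma 1 gives (4).

For the time bound, $(\mathbf k,\mathbf h)$ has a fixed number of entries, each at most $n^2$, so there are polynomially many summands. Each is a product of $O(n^2)$ monomials from a fixed list and a fixed number of multinomial coefficients with upper entry at most $n^2$. All the rational numbers involved therefore have polynomially many bits. ∎

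**Example 2.** For $m=0$ the colours are $0$ and $1$, and the second sum of Lemma 3 is $1^d-0^d=[d\ne0]$. Its coefficients $1$ and $-1$ are the Skolemization weights of Van den Broeck, Meert and Darwiche (2014).

## Weighted First-Order Model Counting

**Definition 1.** The *profile* of an interpretation lists how many elements have each 1-type and how many unordered pairs of distinct elements have each 2-type. Here a 2-type is identified with its mirror image under exchanging $x$ and $y$. A *profile weight* is a real-valued function of the profile.

This is the larger class of weights considered by Malhotra and Serafini, with the identification of mirror images made explicit. It contains every function of the predicate cardinalities, and in particular the symmetric weights, which multiply fixed weights of the true ground literals.

Profile weights carry over along the bijection of Lemma 2, because the profile of an expansion determines that of the original interpretation. Likewise, the statistic of $(\omega,t)$ determines the profile of $\omega$, by forgetting colours and orientations. We may therefore write $w(\omega)=w(\mathbf k,\mathbf h)$.

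**Theorem 2.** *For $\Phi$, $\rho$ and $F$ as in Theorem 1 and every profile weight $w$,*

$$\mathrm{WFOMC}(\Phi\wedge\rho,w,n)=\mathrm{CT}\sum_{(\mathbf k,\mathbf h)\models\rho}w(\mathbf k,\mathbf h)\,F(\mathbf k,\mathbf h).$$

*For fixed $\Phi$, this takes polynomially many arithmetic operations and evaluations of $\rho$ and $w$. It takes time polynomial in $n$ if $w$ is rational-valued and both $\rho$ and $w$ can be evaluated in time polynomial in $n$.*

*Proof.* Multiply (5) by $w(\omega)$ before summing over $\omega\models\rho$. The rest of the proof of Theorem 1 is unchanged. ∎

For symmetric weights and no cardinality constraint, $\mathbf h$ can be summed out. Let $w_a$ and $w_v$ be the products of the literal weights in the 1-type of $a$ and in $v$. The multinomial theorem gives

$$\mathrm{WFOMC}(\Phi,w,n)=\mathrm{CT}\sum_{\mathbf k}\binom n{\mathbf k}\prod_a(w_au_a)^{k_a}\prod_{a\le b}\Big(\sum_v w_v\,r_{abv}\Big)^{\mathbf k(a,b)}.\tag{6}$$

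This has the shape of the formula of Beame et al. for universal sentences, with each 1-type split into $\prod_s(m_s+2)$ colours.

**Example 3.** Labelled $m$-regular graphs are the models of (2) with $q=1$, $m_1=m$, $\Psi_1=E(x,y)$ and

$$\Phi_0=A_1(x)\wedge\neg E(x,x)\wedge(E(x,y)\to E(y,x)).$$

Only one 1-type and the colours $0,z,\dots,mz$ have $u_a\neq0$. By (6), the number of these graphs is the coefficient of $z^{mn}$ in

$$\sum_{k_0+\dots+k_m=n}\binom n{\mathbf k}\prod_{\ell=0}^m\left(\frac{(-1)^{m-\ell}}{\ell!\,(m-\ell)!}\right)^{k_\ell}\prod_{0\le\ell\le\ell'\le m}(1+\ell\ell'z^2)^{\mathbf k(\ell,\ell')}.$$

For $m=1$ and $n=6$, the terms $k_1=6,5,4,3$ give $455-720+300-20=15$, the number of perfect matchings on six points.

## Conclusion

For C² over unary and binary predicates, a closed form with cardinality constraints and profile weights follows from the multinomial count used for universal sentences. The one additional fact needed is that the $m$-th difference of $X^d$ is $0$ for $d<m$ and $m!$ for $d=m$. Domain-liftability follows whenever the constraint and the weights can themselves be evaluated in polynomial time.

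## Appendix: The Expression of Malhotra and Serafini

Theorem 3 of Malhotra and Serafini treats (2) with $\Psi_s=R_s(x,y)$ and $m_s\ge1$. It introduces unary predicates $B_s,P_{s\ell}$ and binary predicates $M_s,f_{s\ell}$, for $1\le\ell\le m_s$. Abbreviate $A_s(x)\vee B_s(x)$ by $D_s(x)$. Their auxiliary theory is equivalent to the theory $\Theta$ consisting of the universal closures of $\Phi_0$ and of

$$\begin{gathered}
P_{s\ell}(x)\to D_s(x)\wedge\neg f_{s\ell}(x,y),\qquad f_{s\ell}(x,y)\to R_s(x,y)\wedge\bigwedge_{\ell'\ne\ell}\neg f_{s\ell'}(x,y),\\
B_s(x)\to\neg A_s(x),\qquad M_s(x,y)\leftrightarrow D_s(x)\wedge R_s(x,y),
\end{gathered}$$

together with the constraints $|f_{s\ell}|=|A_s|+|B_s|=|M_s|/m_s$.

**Proposition 1.** *Under these assumptions,*

$$\mathrm{FOMC}(\Phi,n)=\sum_{\omega'\models\Theta}\frac{(-1)^{\sum_s|B_s|+\sum_{s,\ell}|P_{s\ell}|}}{\prod_s (m_s!)^{|A_s|+|B_s|}}.\tag{7}$$

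*Proof.* Fix a model $\omega$ of $\forall x\forall y\,\Phi_0$ in the language of $\Phi$, and sets $B_s$ disjoint from $A_s$. These determine $M_s$.

For given relations $f_{s\ell}$, the set $P_{s\ell}$ may be any set of elements of $D_s$ that have no $f_{s\ell}$-successor. The signs therefore cancel unless every element of $D_s$ has an $f_{s\ell}$-successor, for all $s$ and $\ell$. In that case $d_s(c)\ge m_s$ on $D_s$, and the constraint on $|M_s|$ forces equality.

When equality holds, the constraint $|f_{s\ell}|=|D_s|$ shows that the surviving choices of $f_{s1},\dots,f_{sm_s}$ are exactly the ways to order the $R_s$-successors of each element of $D_s$. There are $(m_s!)^{|D_s|}$ of these, which cancels the denominator. Summing over the $B_s$, the contribution of $\omega$ is

$$\prod_s\ \prod_{c\in A_s}[d_s(c)=m_s]\prod_{c\notin A_s}\big(1-[d_s(c)=m_s]\big)=[\omega\models\Phi].\qquad∎$$

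Grouping (7) by statistics, as in Example 1, gives their expression with one difference: the arXiv text has the exponent $|A_s|$ in the denominator, where (7) has $|A_s|+|B_s|$.

The larger exponent is needed. Take $\Phi_0=\top$, $q=1$ and $m_1=n=2$. There are $16$ models, since $R_1$ is arbitrary and determines $A_1$. With the exponent $|A_1|$, an element contributes $1$ if it lies in $A_1$, $-2$ if it lies in $B_1$, and $4$ otherwise, for a total of $(1-2+4)^2=9$. Formula (7) gives $(1-1+4)^2=16$. The correction does not affect their conclusion that C² is domain-liftable.
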